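# Convexity of empirical likelihood in block designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical likelihood confidence regions for a mean are convex, and the same has been asserted for treatment means in general block designs. We determine when this is true and what is lost when it is not. If every treatment occurs at least twice, the regions are convex for all data exactly when any two treatments share all or none of their blocks. For a fixed design replicated many times, under bounded kurtosis, they are asymptotically convex uniformly in the covariance matrix exactly when the distinct columns of the incidence matrix are linearly independent. The same condition is necessary and sufficient for Wilks' theorem to hold uniformly. When it fails, large block effects inflate the intervals for some contrasts that are orthogonal to blocks. Under a linear mixed model we find the threshold for this effect and the limiting distribution at the threshold. Over general designs with $n$ blocks, the statistic for a single contrast is NP-hard to approximate within a factor $n^{1-\varepsilon}$. Fixing the weighted replication numbers restores convexity and, in replicated designs, uniform chi-square calibration.

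**Keywords:** Block design; Computational complexity; Partial confounding; Uniform inference; Wilks' theorem.

**AMS Subject Classification:** 62G15; 62G20; 62K10; 68Q17.

## 1. Introduction

Blocks are used in experiments to keep variation between groups of units out of the comparison of treatments. When a contrast is orthogonal to blocks, its classical confidence interval is unaffected by the block effects, however large they are. Empirical likelihood (Owen 1988) offers an analysis that needs neither normality nor equal variances. For the mean of a complete sample it is also tractable: the confidence regions are convex (Hall and La Scala 1990), and a linear hypothesis is tested by solving a convex program.

Kim, MacEachern and Peruggia (2023), henceforth KMP, extended the method to incomplete block designs by giving one weight to each block. They obtained multivariate chi-square limits under a fixed distribution, and their software handles hypotheses by a projected gradient algorithm (Kim, MacEachern and Peruggia 2024). Remark 1 of the arXiv version of KMP states, without proof, that the empirical likelihood statistic is convex in the treatment means for all such designs. Each treatment mean, however, is a ratio, and different treatments have different denominators. This article asks for which designs convexity holds and whether its failure matters.

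Convexity for all data requires a disjoint union of complete block designs. In replicated designs, a rank condition on the incidence matrix decides both approximate convexity and the uniform validity of Wilks' theorem. Balanced incomplete block designs satisfy this condition, while many partially confounded factorials do not. For the latter we attach an integer $t$ to a contrast. Under a linear mixed model with $m$ replicates and $1\le t<\infty$, the chi-square limit holds exactly when the ratio of block to error standard deviation is $o(m^{t/2})$. We also show that the statistic is hard to compute in the worst case, and we give a convex modification.

Several neighboring facts are known. Nonconvexity under nonlinear estimating functions is a recognized computational obstacle (Tang and Wu 2014; Chaudhuri, Mondal and Yin 2017). Optimizing a sum of linear ratios over a polytope is NP-hard (Matsui 1996; Freund and Jarre 2001). Those reductions do not cover our problem, where the denominators have zero–one coefficients and the weights may be confined to an arbitrarily small neighborhood of the uniform ones. Limits given by the distance from a normal vector to a nonlinear set go back to Chernoff (1954); see Drton (2009) and, for empirical likelihood, Namkoong (2026). Conservative tests of curved hypotheses also arise under weak identification (Guggenberger et al. 2012; Andrews and Mikusheva 2016). Here the hypothesis is linear and identified, and the curvature comes from the design. To our knowledge, the classification, the threshold and the hardness results are new.

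Section 2 fixes the notation. Section 3 classifies the designs and treats large block effects. Section 4 concerns computation and the convex modification, and Section 5 lists limitations. All proofs are in the Appendix.

## 2. Preliminaries

### 2.1. General block designs

There are $p$ treatments and $n$ nonempty blocks. Treatment $k$ occurs in the blocks indexed by $\mathcal B_k$, with $r_k=|\mathcal B_k|\ge2$, and its response in block $i$ is $X_{ik}$. Let $C$ be the $n\times p$ incidence matrix. We call $k$ and $l$ *twins* if $\mathcal B_k=\mathcal B_l$.

**Definition 1.** A design is *separable* if treatments that share a block are always twins. It has *full rank* if the distinct columns of $C$ are linearly independent.

Every separable design has full rank.

### 2.2. Empirical likelihood for block designs

For weights $\pi\in(0,\infty)^n$, put
$$
d(\pi)=2\sum_{i=1}^n(\pi_i-1-\log\pi_i),\qquad W_k(\pi)=\sum_{i\in\mathcal B_k}\pi_i,\qquad \theta_k(\pi)=\frac{\sum_{i\in\mathcal B_k}\pi_iX_{ik}}{W_k(\pi)}.
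$$
Define
$$
l_n(\theta)=\min\{d(\pi):\theta(\pi)=\theta\},
$$
with $\min\emptyset=\infty$. Rescaling $\pi$ leaves $\theta(\pi)$ unchanged, and the best rescaling has $\sum_i\pi_i=n$. Hence $l_n$ is the function of KMP, whose weights are $\pi_i/n$.

A *linear hypothesis* is an affine subspace $H\subset\mathbb R^p$, and its statistic is $T(H)=\min_{\theta\in H}l_n(\theta)$. The confidence region with cutoff $c>0$ is
$$
\Theta_c=\{\theta:l_n(\theta)\le c\}=\{\theta(\pi):d(\pi)\le c\}.
$$
Since $\{d\le c\}$ is compact, $\Theta_c$ is compact and depends continuously on the data in the Hausdorff metric. Limits of convex sets are convex, so nonconvexity of $\Theta_c$ is an open condition on the data.

### 2.3. Sampling models

For large-sample statements, we repeat a fixed *base design* with $n_0$ blocks $m$ times and let $m\to\infty$. Its incidence columns are $b_k\in\{0,1\}^{n_0}$. We write $\rho_k=\mathbf 1^\top b_k\geq 1$ and $\bar b_k=b_k/\rho_k$.

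As in KMP, the vectors $X_i\in\mathbb R^p$ are independent and identically distributed with mean $\theta_0$ and positive definite covariance $\Sigma$, and only the components in block $i$ are observed. Fix $\kappa\ge3$. Let $\mathcal P_\kappa$ be the class of such distributions with
$$
E\{a^\top(X_i-\theta_0)\}^4\le\kappa(a^\top\Sigma a)^2\quad\text{for all }a\in\mathbb R^p.
$$
This class contains every nonsingular normal distribution.

**Definition 2.** A statistic is *uniformly calibrated* if, for each $q\geq1$, the Kolmogorov distance between its distribution and $\chi^2_q$ tends to zero uniformly over $\mathcal P_\kappa$ and over linear hypotheses of codimension $q$ that contain $\theta_0$.

We also use the linear mixed model
$$
X_{ik}=\theta_{0k}+\sigma_b\beta_i+\sigma e_{ik}.\tag{1}
$$
The $\beta_i$ and $e_{ik}$ are independent, and they come from two fixed distributions with mean zero and variance one. The scales $\sigma_b\ge0$ and $\sigma>0$ may depend on $m$.

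## 3. Convexity and chi-square calibration

### 3.1. Classification of designs

**Theorem 3.1.** *If the design is separable, $l_n$ is convex for all data. Otherwise, there is a $c>0$ and a nonempty open set of data on which $\Theta_c$ is not convex.*

The assertion in Remark 1 of KMP therefore fails for every balanced incomplete block design. The next theorem identifies the designs in which such failures become uniformly rare.

**Theorem 3.2.** *Fix a base design and $c>0$. The following are equivalent.*

1. *The design has full rank.*
2. *$\inf_{\mathcal P_\kappa}P(\Theta_c\text{ is convex})\to1$.*
3. *$T$ is uniformly calibrated.*

*If the design does not have full rank, then under model (1) with normal variables and $\sigma_b=1$,*
$$
\liminf_{m\to\infty}\ \liminf_{\sigma\to0}P(\Theta_c\text{ is not convex})\ \ge\ P(\chi^2_p\le c).\tag{2}
$$

Thus, without full rank, sufficiently effective blocking makes a nominal 95% region nonconvex with limiting probability at least 0.95.

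**Remark 1.** The statistic $T(H)$ depends only on the treatments involved in $H$, so Theorem 3.2 may be applied to the corresponding subdesign. A design with two treatments always has full rank. Each pairwise statistic is therefore uniformly calibrated in every base design, and the failure of calibration does not affect the numerical work of KMP.

### 3.2. Large block effects

For nonzero $u\in\mathbb R^p$ and $j\ge0$, define the polynomial map
$$
Q_j(x)=\sum_{k=1}^pu_k(\bar b_k^\top x)^j\,\bar b_k,\qquad x\in\mathbb R^{n_0}.
$$

**Definition 3.** The *strength* $t(u)$ is the least $j$ for which $Q_j$ is not identically zero, or $\infty$ if there is none.

The condition $t(u)\ge1$ says that block effects cancel from the corresponding combination of observed treatment means. In other words, $u$ is a contrast orthogonal to blocks. By Lemma A.2, contrasts with $1\le t(u)<\infty$ exist exactly when the design does not have full rank.

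Let $s^2=\sum_ku_k^2/\rho_k$. When $t(u)\geq1$, the usual estimate of $u^\top\theta_0$ has standard error $s\sigma m^{-1/2}$ under (1), whatever the value of $\sigma_b$. Empirical likelihood uses the same estimate but does not share this property.

**Theorem 3.3.** *Assume (1). Let $u$ have strength $t$ with $1\le t<\infty$, and suppose that*
$$
\gamma_m=\frac{\sigma_b}{s\sigma m^{t/2}}\to\gamma\in[0,\infty].
$$
*Let $T$ be the statistic for the hypothesis $u^\top\theta=u^\top\theta_0$.*

*(a) If $\gamma<\infty$, then $T$ converges in distribution to*
$$
T_\gamma=\min_{x\in\mathbb R^{n_0}}\left[|x|^2+\frac{\{Z+\gamma Q_t(x)^\top Y\}^2}{1+\gamma^2|Q_t(x)|^2}\right],
$$
*where $Z\sim N(0,1)$ and $Y\sim N(0,I_{n_0})$ are independent. We have $T_\gamma\le Z^2$, and $T_\gamma\sim\chi^2_1$ if and only if $\gamma=0$.*

*(b) If $\gamma=\infty$, then $T\to0$ in probability. This remains true if the hypothesized value is wrong by $o(\sigma_bm^{-(t+1)/2})$.*

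*(c) For each $c>0$, the length of the confidence interval $u^\top\Theta_c$, divided by*
$$
\sigma m^{-1/2}+\sigma_bm^{-(t+1)/2},
$$
*is bounded away from zero and infinity in probability.*

Wilks' theorem for $u$ therefore holds if and only if $\sigma_b/\sigma=o(m^{t/2})$. Far above this threshold, the test has vanishing power against some alternatives that lie arbitrarily many standard errors from the null.

### 3.3. Illustration of the theory for classical designs

In a balanced incomplete block design with replication $r$ and concurrence $\lambda<r$, the matrix $C^\top C=(r-\lambda)I+\lambda\mathbf 1\mathbf 1^\top$ is nonsingular. Such a design has full rank, although it is not separable.

Now consider a two-level factorial whose base design has $h$ replicates. Replicate $a$ is split into two blocks by confounding an effect $E_a$, regarded as a $\pm1$ function of the treatment. As $x$ varies, the functions $k\mapsto\bar b_k^\top x$ fill the span of $1,E_1,\dots,E_h$. By polarization, $Q_j\equiv0$ exactly when $u$ is orthogonal to all products of $j+1$ functions from this span. Distinct factorial effects are orthogonal, so for a factorial effect $u$,
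$$
t(u)+1=\text{the least number of confounded effects whose product is }u.
$$
Every finite strength occurs: confound $t+1$ main effects and take their interaction.

In the standard $2^3$ design that confounds $AB$, $AC$, $BC$ and $ABC$ in turn, the main effects are never confounded. Since $A=BC\cdot ABC$, the effect $A$ has strength one, as do $B$ and $C$. Their empirical likelihood intervals have length of order $\sigma m^{-1/2}+\sigma_bm^{-1}$.

## 4. Computation of the test statistics

### 4.1. Worst-case complexity

In this subsection the design, the rational responses and the hypothesis form the input, and $p$ is unrestricted.

**Theorem 4.1.**

*(a) It is NP-hard to decide whether $T(H)<\infty$. This holds even when the blocks are all pairs of treatments, each used once, the responses lie in $\{-2,-1,0,1\}$, and $H$ is an intersection of hypotheses $\theta_k=\theta_l$.*

*(b) Fix $\eta>0$ and $0<\varepsilon<1$. Over general designs, it is NP-hard to distinguish $T(H)\le\eta$ from $T(H)\ge n^{1-\varepsilon}$. This holds even when $H$ is the single contrast stating that a control equals the average of the other treatments.*

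Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can always tell a chi-square $p$-value above $0.99$ from one below $\exp(-n^{1-\varepsilon}/2)$.

### 4.2. A convex modification

The replication numbers are fixed by the experimenter, so it is natural to require that the weights preserve them. Define
$$
\tilde l_n(\theta)=\min\Big\{d(\pi):\theta(\pi)=\theta,\ \sum_i\pi_i=n,\ W_k(\pi)=r_k\text{ for all }k\Big\},
$$
and let $\tilde T(H)=\min_{\theta\in H}\tilde l_n(\theta)$. Constraints of this kind are familiar from multisample and stratified empirical likelihood (Owen 1991; Zhong and Rao 2000). Here they remove the difficulties found above.

**Theorem 4.2.**

*(a) For every design and all data, $\tilde l_n$ is convex and $\tilde l_n\ge l_n$.*

*(b) For every base design, $\tilde T$ is uniformly calibrated. Consequently, the chi-square test based on the original statistic $T$ has asymptotic size at most its nominal level, uniformly over $\mathcal P_\kappa$ and true linear hypotheses.*

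*(c) For a fixed base design, a fixed distribution in $\mathcal P_\kappa$ and a true linear hypothesis, $\tilde T(H)-T(H)\to0$ in probability.*

*(d) If $t(u)\ge1$, the interval $\{u^\top\theta:\tilde l_n(\theta)\le c\}$ is unchanged when arbitrary constants are added to the blocks. Under (1), its length is $2s\sigma(c/m)^{1/2}\{1+o_P(1)\}$, whatever the value of $\sigma_b$.*

**Remark 2.** In the setting of part (c), the modified statistics have the same joint multivariate chi-square limit as those of KMP. The proof also shows that a minimizer of $l_n$ over $H$ lies within $O_P(n^{-1/2})$ of $\theta_0$. KMP deduced this from convexity, and in that setting their conclusion stands without it.

## 5. Discussion

The large-sample results concern a fixed base design and do not allow the number of treatments to grow. The hardness results are worst-case statements, and Theorem 4.1(b) uses a highly unbalanced design. We have not studied the bootstrap procedure of KMP at the threshold in Theorem 3.3.

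The convex modification needs spare blocks. If $C$ has rank $n$, only the uniform weights satisfy its constraints. Its intervals are also contained in those of KMP at the same cutoff, so any small-sample undercoverage is at least as severe. A finite-sample calibration for it would be useful.

## Appendix

Theorems 4.2 and 3.3 are proved before Theorem 3.2, which uses both. Write $\varphi(x)=2\{x-\log(1+x)\}$, so that $d(\pi)=\sum_i\varphi(\pi_i-1)$. For $|x|\le1/2$, we have $|\varphi(x)-x^2|\le4|x|^3/3$. The first lemma is a form of the usual quadratic approximation (Owen 2001, Chapter 11).

**Lemma A.1.** *Let $A_m$ be random matrices with $n$ rows and a fixed number of columns. Suppose that $A_m^\top A_m\to I$ and $\max_{i,j}|(A_m)_{ij}|\to0$ in probability. Put $\Phi_m(y)=\min\{d(\pi):A_m^\top(\pi-\mathbf1)=y\}$. For each $M>0$,*
$$
\sup_{|y|\le M}\big|\Phi_m(y)-|y|^2\big|=o_P(1),\qquad\inf_{|y|\ge M}\Phi_m(y)\ge M^2-o_P(1).
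$$

*Proof.* The choice $\pi=\mathbf1+A_m(A_m^\top A_m)^{-1}y$ gives the upper bound. For $x>-1$ and $a<1$,
$$
\varphi(x)+\varphi(-a)-2ax=\varphi(x-a-ax)\ge0.
$$
Sum this with $x=\pi_i-1$ and $a=(A_mw)_i$. We obtain $\Phi_m(y)\ge2w^\top y-|w|^2-o_P(1)$, uniformly in $y$ and in $|w|\le M$. Take $w=y$ or $w=My/|y|$. ∎

**Lemma A.2.** *The functions $a\mapsto1/(b_k^\top a)$, with one $k$ from each twin class, are linearly independent on every nonempty open subset of $(0,\infty)^{n_0}$. Moreover, $t(u)=\infty$ exactly when $u$ sums to zero over each twin class. Some $u$ has $1\le t(u)<\infty$ exactly when the design does not have full rank.*

*Proof.* Distinct nonzero zero–one vectors are not proportional, so these rational functions have distinct polar hyperplanes. This gives the first claim. For small $x$,
$$
\sum_{j\ge0}(-1)^jQ_j(x)=\sum_k\frac{u_k\bar b_k}{1+\bar b_k^\top x}=\sum_k\frac{u_kb_k}{b_k^\top(\mathbf1+x)},
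$$
which gives the second. Finally, $Q_0=0$ says that the class sums of $u$ are the coefficients of a linear relation among the distinct $\bar b_k$. ∎

**Proof of Theorem 3.1.** In a separable design, $l_n$ is a sum over twin classes of ordinary empirical likelihood statistics for a mean, each of which is convex.

Otherwise, choose treatments $k$ and $l$ that share a block and are not twins, and set the responses of all other treatments to zero. By openness, one data set with nonconvex $\Theta_c$ suffices.

Suppose first that $k$ and $l$ share two blocks $i$ and $j$. Give both treatments response $1$ in block $i$, response $-1$ in block $j$, and zero elsewhere. Then
$$
(\theta_k,\theta_l)=(\pi_i-\pi_j)(1/W_k,\,1/W_l).
$$
For every $c>0$, exchanging $\pi_i$ and $\pi_j$ shows that $\Theta_c$ is symmetric about zero. It spans the $(\theta_k,\theta_l)$-plane because $W_k/W_l$ is not constant on any open set. If it were convex, it would contain a neighborhood of zero in that plane. But it contains no point $(x,0)$ with $x\ne0$.

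Suppose instead that they share exactly one block. Put $a=r_k-1\geq1$ and $b=r_l-1\geq1$, and give both treatments response $1$ in that block and zero elsewhere. Optimal weights are equal across the other $a$ blocks of $k$, and across the other $b$ blocks of $l$. At $(\theta_k,\theta_l)=(x,y)\in(0,1)^2$, up to an additive constant,
$$
\tfrac12l_n=(a+b+1)\log(x+y-xy)-(b+1)\log x-(a+1)\log y-a\log(1-x)-b\log(1-y).
$$
Let $\xi=(1/2,\delta)$ and $\zeta=(\delta^2,\delta^2)$. As $\delta\to0$, the ratio $l_n/\{2\log(1/\delta)\}$ tends to $a+1$ at $\xi$, to $2$ at $\zeta$, and to $a+2$ at $\delta\xi+(1-\delta)\zeta$. Hence some sublevel set is not convex. ∎

**Coordinates for general distributions.** Uniform statements are proved along an arbitrary sequence of distributions in $\mathcal P_\kappa$ and of true hypotheses. Let $G_\tau$ index the $m$ copies of base block $\tau$, and let $\Sigma_\tau$ be the covariance matrix of its responses. For $i\in G_\tau$, let $\xi_i$ be the centered observed vector multiplied by $\Sigma_\tau^{-1/2}$. Put
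$$
x_\tau=m^{-1/2}\sum_{i\in G_\tau}(\pi_i-1),\qquad v_\tau=m^{-1/2}\sum_{i\in G_\tau}\pi_i\xi_i,
$$
and let $V$ be the value of $v$ at $\pi=\mathbf1$.

The coordinates of $\xi_i$ have fourth moments at most $\kappa$. Thus $V\to N(0,I)$ in distribution, and Lemma A.1 applies to the linear map from $\pi-\mathbf 1$ to $(x,v-V)$. The least value of $d$ at given $(x,v)$ is $|x|^2+|v-V|^2+o_P(1)$ on bounded sets, and $d=O_P(1)$ forces $(x,v)=O_P(1)$. We have the exact identity
$$
\sqrt m\{\theta_k(\pi)-\theta_{0k}\}=\frac{(Lv)_k}{1+m^{-1/2}\bar b_k^\top x},\qquad(Lv)_k=\sum_{\tau:\,b_{k\tau}=1}\rho_k^{-1}(\Sigma_\tau^{1/2}v_\tau)_k.\tag{A.1}
$$
Here $LL^\top=\Sigma\circ\Gamma$, where $\Gamma_{kl}=\bar b_k^\top\bar b_l$ and $\circ$ denotes the entrywise product. By Schur's product theorem, $LL^\top$ is positive definite.

**Coordinates for the mixed model.** Under (1), keep $x$ and put
$$
y_\tau=m^{-1/2}\sum_{i\in G_\tau}\pi_i\beta_i,\qquad z_k=r_k^{-1/2}\sum_{i\in\mathcal B_k}\pi_ie_{ik}.
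$$
Their values $(Y_m,Z_m)$ at $\pi=\mathbf1$ are asymptotically standard normal. Lemma A.1 applies by independence, finite variances and the law of large numbers. The least value of $d$ is now $|x|^2+|y-Y_m|^2+|z-Z_m|^2+o_P(1)$ on bounded sets, and
$$
\sqrt m\{\theta_k(\pi)-\theta_{0k}\}=\frac{\sigma_b\bar b_k^\top y+\sigma\rho_k^{-1/2}z_k}{1+m^{-1/2}\bar b_k^\top x}.\tag{A.2}
$$
Let $\nu$ be the unit vector with $\nu_k=u_k/(s\sqrt{\rho_k})$.

**Proof of Theorem 4.2.** (a) The added constraints are linear, and under them $\theta(\pi)$ is linear in $\pi$. Thus $\tilde l_n$ is a partial minimum of a jointly convex function. Adding constraints cannot decrease a minimum.

(b) Write $H=\{\theta:J(\theta-\theta_0)=0\}$, where $J$ has $q$ orthonormal rows. The added constraints say that $\mathbf1^\top x=0$ and $\bar b_k^\top x=0$ for all $k$. By (A.1), the hypothesis then says that $JLv=0$. Let $\Pi$ be the orthogonal projection onto the $q$-dimensional row space of $JL$. Minimizing the quadratic approximation gives
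$$
\tilde T(H)=|\Pi V|^2+o_P(1).
$$
Every subsequence has a further subsequence along which $\Pi$ converges, so the limit is $\chi^2_q$. The last assertion follows from $T\le\tilde T$.

(c) We prove the claim along any sequence for which the eigenvalues of $LL^\top$ stay bounded away from zero and infinity. Since $T\le\tilde T=O_P(1)$, weights attaining $T$ have $(x,v)=O_P(1)$. Identity (A.1) then gives $\theta(\pi)-\theta_0=O_P(m^{-1/2})$ and $JLv=O_P(m^{-1/2})$. Therefore
$$
|\Pi v|=|(JLL^\top J^\top)^{-1/2}JLv|=o_P(1).
$$
It follows that $T\ge|v-V|^2-o_P(1)\ge|\Pi V|^2-o_P(1)$.

(d) For admissible weights, adding $a_i$ to the responses in block $i$ changes $u^\top\theta(\pi)$ by $\sum_i\pi_ia_i\sum_ku_kC_{ik}/r_k$. Each inner sum vanishes because $Q_0=0$. Under (1), identity (A.2) reduces to $u^\top\{\theta(\pi)-\theta_0\}=s\sigma m^{-1/2}\nu^\top z$. By Lemma A.1, the range of $\nu^\top z$ has endpoints $\nu^\top Z_m\pm\sqrt c+o_P(1)$. ∎

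**Proof of Theorem 3.3.** Expand the denominators in (A.2) and use $Q_0=\dots=Q_{t-1}=0$. This gives
$$
\frac{\sqrt m}{s\sigma}u^\top\{\theta(\pi)-\theta_0\}=\{(-1)^t\gamma_mQ_t(x)+O(\gamma_mm^{-1/2})\}^\top y+\{\nu+O(m^{-1/2})\}^\top z.\tag{A.3}
$$
The remainders are nonrandom functions of $x$, and their bounds are uniform on bounded sets.

(a) Taking $x=0$ gives $T\le(\nu^\top Z_m)^2+o_P(1)$, so the minimization may be confined to bounded sets. For fixed $x$, the hypothesis is a hyperplane through the origin in $(y,z)$. Its normal vector converges, uniformly on bounded sets, to $((-1)^t\gamma Q_t(x),\nu)$, which has length at least one. Computing the squared distance from $(Y_m,Z_m)$ to this hyperplane shows that $T$ equals, up to $o_P(1)$, the expression defining $T_\gamma$ at
$$
Y=(-1)^tY_m,\qquad Z=\nu^\top Z_m.
$$
The minimum in that expression may be taken over $|x|\le|Z|$, so it is continuous in $(Y,Z)$. This proves the convergence.

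The choice $x=0$ gives $T_\gamma\le Z^2$, and equality holds if $\gamma=0$. If $\gamma>0$, fix $x$ with $Q_t(x)\ne0$. Choose $(Y,Z)$ with $Z=-\gamma Q_t(x)^\top Y$ and $|Z|>|x|$. Then $T_\gamma<Z^2$ in a neighborhood of this point, so $ET_\gamma<1$.

(b) We first show that $EQ_t(G)=0$ for $G\sim N(0,I_{n_0})$. For odd $t$, this follows from symmetry. For even $t$, we have $|\bar b_k|^2=1/\rho_k$, so
$$
\{EQ_t(G)\}_\tau=(t-1)!!\sum_ku_k\rho_k^{-t/2-1}b_{k\tau}.
$$
Because $b_{k\tau}\in\{0,1\}$, the sum is the $\tau$th coordinate of $Q_{t/2}$ at the $\tau$th unit vector. It vanishes since $t/2<t$.

For almost every $Y$, the polynomial $x\mapsto Q_t(x)^\top Y$ is therefore nonzero and has mean zero under $G$. It takes both signs, and by homogeneity it does so on every ball $|x|\le\eta$. Its maximum and minimum over this ball are continuous in $Y$.

Now divide (A.3) by $\gamma_m$ and set $(y,z)=(Y_m,Z_m)$. The resulting continuous function of $x$ has a positive maximum and a negative minimum on the ball, both bounded away from zero in probability. With probability tending to one, it therefore attains any prescribed value that is $o(1)$. Since $\gamma_ms\sigma m^{-1/2}=\sigma_bm^{-(t+1)/2}$, this gives $T\le\eta^2+o_P(1)$ in both cases of (b). Let $\eta\to0$.

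(c) By Lemma A.1, with probability tending to one, the coordinates of $\{d\le c\}$ form a set between the balls of radii $\sqrt c/2$ and $2\sqrt c$ centered at $(0,Y_m,Z_m)$. After division by $1+\gamma_m$, the right side of (A.3) converges uniformly on bounded sets to a nonconstant polynomial in $(x,y,z)$. Its oscillation over a ball of fixed radius is a positive continuous function of the center. The length therefore has exact order
$$
s\sigma m^{-1/2}(1+\gamma_m)=s\sigma m^{-1/2}+\sigma_bm^{-(t+1)/2}.\qquad∎
$$

**Proof of Theorem 3.2.** *Designs of full rank.* For each twin class $K$, multiply its vector of responses by $\Sigma_{KK}^{-1/2}$. Twins have the same denominator, so $\theta(\pi)$ undergoes the same invertible linear map. This preserves convexity, the class $\mathcal P_\kappa$ and the family of linear hypotheses. We may thus assume that $\Sigma_{KK}=I$ for every class.

Let $\Delta_{kl}$ equal one if $k$ and $l$ are twins, including $k=l$, and zero otherwise. Let $\omega>0$ be the least eigenvalue of the Gram matrix of the distinct $\bar b_k$. Then $\Gamma-\omega\Delta$ is positive semidefinite, and Schur's theorem gives
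$$
LL^\top=\Sigma\circ\Gamma\succeq\omega\,\Sigma\circ\Delta=\omega I,\qquad\operatorname{tr}(LL^\top)\le p.
$$
The proofs of Theorem 4.2(b) and (c) now give statement 3.

For statement 2, fix $M$ and consider the ball $|\theta-\theta_0|\le Mm^{-1/2}$. Let $D_i$ be the diagonal matrix formed from row $i$ of $C$. Put $g_i=D_i(X_i-\theta)$, $R=\operatorname{diag}(\rho_k)$ and $S=RLL^\top R$. Uniformly on the ball,
$$
\max_i|g_i|=o_P(m^{1/2}),\qquad\sum_ig_i=O_P(m^{1/2}),\qquad m^{-1}\sum_ig_ig_i^\top=S+o_P(1).
$$
For $|\lambda|=O(m^{-1/2})$, the dual function therefore satisfies
$$
f(\lambda,\theta)=\sum_i\log(1+\lambda^\top g_i)=\lambda^\top\sum_ig_i-\tfrac m2\lambda^\top S\lambda+o_P(1).
$$
By concavity in $\lambda$, its maximizer is uniformly $O_P(m^{-1/2})$. At the maximizer, Lagrange duality gives $l_n=2f$, and $\pi_i=(1+\lambda^\top g_i)^{-1}=1+o_P(1)$ uniformly. The second derivatives are
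$$
\begin{aligned}
f_{\lambda\lambda}&=-\sum_i\pi_i^2g_ig_i^\top=-m\{S+o_P(1)\},\\
f_{\lambda\theta}&=-\sum_i\pi_iD_i+\sum_i\pi_i^2g_i\lambda^\top D_i=-m\{R+o_P(1)\},\\
f_{\theta\theta}&=-\sum_i\pi_i^2D_i\lambda\lambda^\top D_i=O_P(1).
\end{aligned}
$$
By the implicit function theorem, the Hessian of $l_n$ is
$$
2(f_{\theta\theta}-f_{\theta\lambda}f_{\lambda\lambda}^{-1}f_{\lambda\theta})=2m\{RS^{-1}R+o_P(1)\}.
$$
Hence $l_n$ is convex on the ball with probability tending to one. By (A.1), the ball contains $\Theta_c$ with limiting probability arbitrarily close to one when $M$ is large. Statement 2 follows.

*Designs not of full rank.* Lemma A.2 and Theorem 3.3(b), applied with normal variables, show that statement 3 fails. It remains to prove (2), which rules out statement 2.

Take $\theta_0=0$ and first put $\sigma=0$, so that $X_{ik}=\beta_i$. By (A.2), $\theta(\pi)=0$ exactly when $b_k^\top y=0$ for all $k$. Thus $l_n(0)$ converges in distribution to a chi-square variable with $\operatorname{rank}(C)<p$ degrees of freedom. We show that $\Theta_c$ is not convex whenever $m\geq2$, the $\beta_i$ are distinct and $l_n(0)<c$. Openness and Fatou's lemma then give (2).

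Choose $\pi^0$ with $d(\pi^0)<c$ and $\theta(\pi^0)=0$, and put $a^0_\tau=\sum_{i\in G_\tau}\pi^0_i$. The linear map
$$
\pi\mapsto\Big(\sum_{i\in G_\tau}\pi_i,\ \sum_{i\in G_\tau}\pi_i\beta_i\Big)_{\tau\le n_0}
$$
is onto $\mathbb R^{2n_0}$. Perturbing $\pi^0$ shows that, for small $\delta>0$, the region $\Theta_c$ contains
$$
\mathcal A=\left\{\left(\frac{b_k^\top h}{b_k^\top a}\right)_{k\le p}:|a-a^0|<\delta,\ |h|<\delta\right\}.
$$
This set is symmetric about zero. By Lemma A.2, any vector orthogonal to $\mathcal A$ sums to zero over each twin class. The indicator $\mathbf1_K$ of each class therefore lies in the span of $\mathcal A$. Hence $\epsilon\mathbf1_K$ lies in the convex hull of $\mathcal A$ for small $\epsilon>0$.

Choose $\mu\ne0$ with $C\mu=0$, supported on one representative of each class. Every $\pi$ satisfies
$$
\sum_k\mu_kW_k(\pi)\theta_k(\pi)=\sum_i\pi_i\beta_i(C\mu)_i=0.
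$$
If $K$ meets the support of $\mu$, this identity excludes $\epsilon\mathbf1_K$ from $\Theta_c$. Thus $\Theta_c$ is not convex. ∎

**Proof of Theorem 4.1(a).** It is NP-complete to decide whether the vertices of a 3-uniform hypergraph can be two-colored with no monochromatic edge (Lovász 1973).

For each edge, create three treatments labeled by its three vertices. For each vertex, create three more treatments, all labeled by that vertex. Add one unlabeled spare treatment, and use every pair of treatments as a block. Let $H$ say that treatments with the same label have equal means.

Each triple spans three blocks. Denote their weights by $w_1,w_2,w_3$, with the $j$th treatment lying in blocks $j$ and $j+1$ modulo three. Choose the responses in these blocks so that the numerators $W_k\theta_k$ are
$$
\begin{aligned}
&(w_1-w_2,\ w_2-w_3,\ w_3-w_1)&&\text{for an edge},\\
&(w_1-w_2,\ w_2-w_3,\ w_1-2w_3)&&\text{for a vertex}.
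\end{aligned}
$$
All other responses are zero.

Suppose that $\theta(\pi)\in H$. The numerators of a vertex triple cannot all vanish, so the common mean for each label is nonzero. Color each vertex by its sign. The numerators of an edge triple sum to zero, so no edge is monochromatic.

Conversely, suppose that a proper coloring by signs is given. For each edge, choose three numbers with the required signs and sum zero, and realize them as differences of positive weights. For a positive vertex use the weights $(3,2,1)$, and for a negative vertex use $(1,2,3)$. Give weight one to the other blocks that do not contain the spare treatment.

The block joining $k$ to the spare treatment can now raise $W_k$ to any sufficiently large value. It changes no numerator and no other labeled treatment. We can therefore give all labeled means the same small absolute value, and then $\theta(\pi)\in H$. ∎

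**Proof of Theorem 4.1(b).** We reduce from monotone one-in-three satisfiability, which is NP-complete (Schaefer 1978). An instance is a list of triples of Boolean variables, and it is satisfiable if some assignment makes exactly one variable true in each triple. Let $N$ be the total number of variables and triples. Fix an integer $A\ge4$ with $2/A^2\le\eta$, and put $h=1/(AN)$ and $\delta=(h/15)^4$.

*A penalty function.* For $y>0$, define
$$
f(y)=\frac{(y-1-h)^2(y-1+h)^2}{(y+1)(y+2)(y+3)(y+4)},\qquad g(y)=\frac{(y-3+h)^2}{(y+1)(y+2)}.
$$
Attach a positive number $y_i$ to each variable, write $y_S=\sum_{i\in S}y_i$, and put
$$
\Psi(y)=\sum_if(y_i)+\sum_{\text{triples }S}g(y_S).
$$
If the instance is satisfiable, $\Psi$ vanishes when $y_i=1+h$ for true variables and $y_i=1-h$ for false ones. In every case, $\Psi(\mathbf1)\ge h^4/120>\delta$.

If the instance is unsatisfiable, then $\Psi\ge\delta$ everywhere. To see this, note that $y>0$, $0\le a\le3$ and $|y-a|\ge h/2$ imply $|y-a|/(y+4)\ge h/15$. Thus $\Psi<\delta$ would put each $y_i$ at distance less than $h/2$ from one of $1\pm h$, and each triple sum at distance less than $h/2$ from $3-h$. Round the $y_i$ to $1\pm h$. A triple with $j$ true variables would then satisfy $2h|j-1|<2h$, so $j=1$, a contradiction.

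By partial fractions,
$$
\Psi(y)=\alpha_0+\sum_S\sum_{j=1}^4\alpha_{Sj}\frac{y_S}{y_S+j},
$$
where $S$ ranges over the $N$ singletons and triples. The coefficients are rational and computable in polynomial time. They satisfy $|\alpha_{Sj}|\le\kappa_0$ for an absolute integer constant $\kappa_0\ge1$.

*The experiment.* Take one block for each variable, with weight $y_i$. Take also $4M$ reference blocks $(a,j)$ with weights $z_{aj}$, for $a\le M$ and $j\le4$.

For each $(S,j,a)$, create a treatment that occurs in the variable blocks of $S$ and in the reference blocks $(a,1),\dots,(a,j)$. Its response is $4N\alpha_{Sj}$ in the former and zero in the latter. Add a control that occurs in every block with response $\delta/2-\alpha_0$.

There are $4NM$ treatments besides the control. Their average mean equals the control mean exactly when $F(\pi)=\delta/2$, where
$$
F(\pi)=\alpha_0+\frac1M\sum_{a=1}^M\sum_S\sum_{j=1}^4\alpha_{Sj}\frac{y_S}{y_S+z_{a1}+\dots+z_{aj}}.
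$$
Let $\bar z$ be the average of the $4M$ numbers $|z_{aj}-1|$. For $y,z>0$ and $j\geq1$, we have $|y/(y+z)-y/(y+j)|\le|z-j|$. Therefore
$$
|F(\pi)-\Psi(y)|\le16N\kappa_0\bar z.\tag{A.4}
$$

*Satisfiable instances.* Keep all $z_{aj}=1$, and move $y$ along the segment from $\mathbf1$ to the zero of $\Psi$ described above. At some point $F=\delta/2$. There $|y_i-1|\le h$ for all $i$, so $T(H)\le2Nh^2\le\eta$.

*Unsatisfiable instances.* By (A.4), the equation $F=\delta/2$ forces
$$
\bar z\ge\delta_1=\frac{\delta}{32N\kappa_0}.
$$
We have $\varphi(x)\ge\varphi(|x|)$, and $\varphi$ is convex and increasing on $[0,\infty)$. Jensen's inequality gives
$$
T(H)\ge4M\varphi(\delta_1)\ge M\delta_1^2.
$$
Since $1/\delta_1=O(N^5)$, we can choose an integer $M$, polynomial in $N$, with $M\ge N$ and $M^\varepsilon\ge5/\delta_1^2$. Then $n\le5M$, and
$$
T(H)\ge5M^{1-\varepsilon}\ge n^{1-\varepsilon}.
$$
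The whole construction has size polynomial in $N$. ∎
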